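\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\dd}{{\bf d}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\smallskip\noindent\textit{Step #1.} (#2)}

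\title[Long-time behavior in the non-compact Wasserstein space]{Long-time behavior of mean field control problems in the non-compact Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the value function $U$ of a mean field control problem in $\PP(\R^d)$ with constant, possibly zero, idiosyncratic volatility. The costs are locally Lipschitz with quadratic growth, semiconcave in the control, and quadratically confining. No convexity, monotonicity or smallness in the measure is required, and optimal populations may send part of their second moment to infinity. We prove that, if the costs are asymptotically homogeneous, then $U(t,m)-\lambda t$ converges to a solution of the ergodic problem, uniformly on bounded sets. Convergence on compact sets holds when the escape of second moment is costly, and also after a generic bounded Lipschitz perturbation of the running cost. Confinement alone is not enough: in dimension three, for the Ornstein--Uhlenbeck drift and any volatility, we construct costs for which the limit does not exist and the ergodic problem has no solution. In particular, for a confining drift, a quadratic control cost and a Lipschitz terminal cost, convergence holds if the interaction is Lipschitz for the $p$-Wasserstein distance with $p<2$, and may fail for $p=2$.
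\end{abstract}

\maketitle

\section{Introduction}

Fix $d\in\mathbb N$ and a matrix $\sigma\in\R^{d\times d}$, which may be singular or zero. Let $\PP:=\PP(\R^d)$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $\dd_2$. Given costs $L\colon\R^d\times\R^d\times\PP\to\R$ and $G\colon\PP\to\R$, we consider the mean field control problem
\begin{equation}\label{MFC}\tag{MFC}
U(T,m):=\inf\left\{\int_0^T\E\big[L(X_s,a_s,m_s)\big]\,ds+G(m_T)\right\},
\end{equation}
where $dX_s=a_s\,ds+\sigma\,dB_s$, the law of $X_s$ is $m_s$, and $m_0=m$. With $H(x,p,m):=\sup_a\{-a\cdot p-L(x,a,m)\}$, this is the control representation of the Hamilton--Jacobi (HJ) equation
\begin{equation}\label{HJB}\tag{HJB}
\partial_tU+\int_{\R^d}\Big(H(x,D_mU,m)-\tfrac12\operatorname{tr}\big(\sigma\sigma^\top D_xD_mU\big)\Big)\,m(dx)=0,\qquad U(0,\cdot)=G;
\end{equation}
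see \cite{CD}. We ask whether, for a suitable constant $\lambda$, the function $U(t,\cdot)-\lambda t$ converges as $t\to+\infty$ to a solution $V$ of the ergodic problem
\begin{equation}\label{EHJB}
\lambda+\int_{\R^d}\Big(H(x,D_mV,m)-\tfrac12\operatorname{tr}\big(\sigma\sigma^\top D_xD_mV\big)\Big)\,m(dx)=0.
\end{equation}
Throughout, \eqref{EHJB} is understood in its dynamic programming (weak KAM) form, see Definition~\ref{def:wkam}.

\subsection{Long-time behavior in finite dimensions}
On a compact state space, convergence for first-order equations is due to Namah--Roquejoffre \cite{NR} and Fathi \cite{Fa}; see also Davini--Siconolfi \cite{DS}. Barles--Souganidis \cite{BS} covered a class of non-convex Hamiltonians, and Cagnetti--Gomes--Mitake--Tran \cite{CGMT} allowed a degenerate diffusion. On $\R^d$ convergence can fail \cite{BR}, but it is restored by confinement assumptions, both for first-order \cite{Is} and for viscous \cite{Ic} equations. The reason is that confinement keeps optimal trajectories mostly in a bounded set, and bounded sets are precompact.

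\subsection{Long-time behavior in the Wasserstein space}
Over the torus the Wasserstein space is compact. In that setting Gangbo--Tudorascu \cite{GT} developed a weak KAM theory for mechanical Hamiltonians. Cardaliaguet--Masoero \cite{CM} proved the convergence of $U-\lambda t$ for non-degenerate noise, although optimal flows need not settle at a stationary state \cite{Mas}. Recently, Bayraktar--Zitridis \cite{BZ} proved convergence for $\sigma=0$ and $\dd_2$-Lipschitz data, for a class of Hamiltonians that includes non-convex ones.

Over $\R^d$, the long-time results we know of rely on a structure that forces stability. This structure may be linear-quadratic \cite{BJ1,BJ2}, displacement monotonicity \cite{CiM}, weak interaction \cite{CCDE}, or Lasry--Lions monotonicity with contraction assumptions \cite{Yan}; see also the turnpike theorems of \cite{BCST}. For general costs, the closest result is that of Fuhrman--Rud\`a \cite{FR}. For dissipative dynamics on which the control has a bounded effect, they solve the ergodic problem and show that $U(t,m)-\lambda t$ stays bounded, but not that it converges. In \cite[Section 6]{BZ} it is shown that convergence fails over $\R^d$ without confinement. The authors expect strictly convex costs or a confining drift to restore it, and they leave this question, together with its stochastic version, for future work.

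\subsection{The lack of compactness and our results}
The finite-dimensional reasoning does not carry over. Quadratic confinement bounds the second moment, but bounded subsets of $\PP$ are not precompact. For a unit vector $e$, the measures
\begin{equation}\label{escape}
(1-\e)\delta_0+\e\,\delta_{e/\sqrt\e}
\end{equation}
have second moment one and no limit point as $\e\to0$. Optimal populations can behave in this way. In section~\ref{sec:noturnpike} we give a simple problem in which they spend only a bounded amount of time near any given compact set.

We work with locally Lipschitz costs of quadratic growth which are semiconcave in the control and quadratically confining. Theorem~\ref{main} states that $U(t,\cdot)-\lambda t$ converges to a solution of \eqref{EHJB} in each of the following cases.
\begin{enumerate}
\item[(i)] The costs are \emph{asymptotically homogeneous}. This class contains the continuous functions of the mean, the covariance and subquadratic moments. Second moment may escape to infinity, and yet the convergence is uniform on bounded sets.
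\item[(ii)] The escape of second moment is costly. This covers strongly convex running costs. It also covers confining drifts with quadratic control cost and an interaction that is $\dd_p$-Lipschitz for some $p<2$.
\item[(iii)] A generic bounded $\dd_2$-Lipschitz potential is added to the running cost.
\end{enumerate}
In (ii) and (iii) the convergence is uniform on compact sets. Theorem~\ref{counter} shows that some additional assumption is necessary. For $d=3$, the drift $-x$ and any $\sigma$, there are bounded $\dd_2$-Lipschitz costs for which $U(t,\delta_0)-\lambda t$ oscillates, and costs of quadratic growth for which \eqref{EHJB} has no solution. Thus the expectation of \cite{BZ} is correct for strongly convex running costs. For a confining drift it is correct when $p<2$, and false in general at $p=2$, which is the exponent used in \cite{BZ}.

The main new idea is in the proof of (i). We show that second moment can be handed over from one small, distant sub-population to another by a slow rotation, at a total cost that tends to zero. This makes the family $(U(t,\cdot)-\lambda t)_{t\ge0}$ precompact for uniform convergence on balls, although the balls themselves are not compact.

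Our Hamiltonians are convex, $\sigma$ is constant, and there is no common noise. In particular, we do not extend the non-convex case of \cite{BZ} to $\R^d$. Our controls are unbounded, so there is no conflict between Theorem~\ref{counter} and \cite{FR}.

\subsection{Organization of the paper}
Section~\ref{sec:main} contains the assumptions, the two theorems and a sketch of the argument. Section~\ref{sec:value} sets up the control problem and states the basic estimates, whose proofs are in Appendix~\ref{app}. Applications are given in section~\ref{sec:appl}. Theorem~\ref{main} is proved in section~\ref{sec:proof}, and Theorem~\ref{counter} in section~\ref{sec:counter}.

\subsection{Notation}
We write $\dd_p$ for the $p$-Wasserstein distance, $|m|_2:=\dd_2(m,\delta_0)$ and $\BB_R:=\{m\in\PP:|m|_2\le R\}$. The space of bounded $\dd_2$-Lipschitz functions on $\PP$, with its usual Banach norm, is $\mathrm{Lip}_b$. The law of a random variable $X$ is $\law(X)$, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$. We set
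\[
\hL(X,a):=\E\big[L(X,a,\law(X))\big].
\]
This depends only on the joint law $\mu\in\PP(\R^{2d})$ of $(X,a)$, so we also write $\hL(\mu)$. Constants $C$ depend only on the data, and constants $C_R$ may also depend on a radius $R$. Neither depends on the time horizon.

\section{Assumptions and Main results}\label{sec:main}

\subsection{Assumptions}
We fix $\kappa\in\R$ and put $L_\kappa(x,a,m):=L(x,a,m)-2\kappa\,x\cdot a$.

\medskip\noindent
\textbf{(A1).} $L$ is continuous and, for each $m$, grows at most quadratically in $(x,a)$. There are $C_L,c_L>0$ such that the following hold for all square integrable $X,a,X',a'$.
\begin{enumerate}
\item $|\hL(0,0)|\le C_L$ and
\[
|\hL(X,a)-\hL(X',a')|\le C_L\big(1+\|(X,a)\|_2+\|(X',a')\|_2\big)\,\|(X,a)-(X',a')\|_2 .
\]
\item For each $(x,m)$, the map $a\mapsto L(x,a,m)-C_L|a|^2$ is concave.
\item $\hL_\kappa(X,a)\ge c_L\big(\|X\|_2^2+\|a\|_2^2\big)-C_L$.
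\end{enumerate}

\medskip\noindent
\textbf{(A2).} There is $C_G>0$ such that $|G(\delta_0)|\le C_G$ and, for all $m,m'\in\PP$,
\[
G(m)+\kappa|m|_2^2\ge-C_G,\qquad |G(m)-G(m')|\le C_G(1+|m|_2+|m'|_2)\,\dd_2(m,m').
\]

\medskip\noindent
We refer to (A1) and (A2) together as (A). The next two assumptions are alternatives to each other. Let $\mathcal C_k$ be the set of continuous $f\colon\R^k\to\R$ such that $r^{-2}f(rz)$ converges as $r\to+\infty$, uniformly on $\{|z|=1\}$.

\begin{definition}\label{def:AH}
A function $\Phi\colon\PP(\R^k)\to\R$ is \emph{asymptotically homogeneous} if $\Phi(\mu_n)$ converges for every bounded sequence $(\mu_n)$ in $\PP(\R^k)$ such that $\int f\,d\mu_n$ converges for all $f\in\mathcal C_k$.
\end{definition}

\noindent
\textbf{(AH).} Both $\hL\colon\PP(\R^{2d})\to\R$ and $G\colon\PP\to\R$ are asymptotically homogeneous.

\medskip\noindent
\textbf{(CE).} (Costly escape.) There is $\nu>0$ with the following property. For all $R,\e>0$ there is $\delta>0$ such that, whenever $\|(X,a)\|_2\le R$ and $\Pb(A)\le\delta$,
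\[
\hL_\kappa(X,a)\ge\hL_\kappa(X\one_{A^c},a\one_{A^c})+\nu\|X\one_A\|_2^2-\e .
\]

\begin{remark}[On the assumptions]
(i) Condition (A1)(2) makes $H$ strongly convex in $p$. Condition (A1)(3) expresses confinement: $\kappa=0$ corresponds to a confining cost, and $\kappa>0$ allows for a confining drift (section~\ref{sec:drift}).

(ii) The moments $\mu\mapsto\int f\,d\mu$ with $f\in\mathcal C_k$ are asymptotically homogeneous. Such $f$ include every sum of a quadratic form and a continuous function that is $o(|z|^2)$. Every function that is continuous for some $\dd_p$ with $p<2$ is also asymptotically homogeneous, since the sequences in Definition~\ref{def:AH} converge in $\dd_p$. The class is stable under continuous functions of finitely many of its members, and under composition with taking a marginal.

(iii) Condition (CE) excludes a loss of compactness by an energy comparison, as in concentration-compactness arguments \cite{Li}. Condition (AH) does not exclude it.
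\end{remark}

\subsection{Main results}

\begin{theorem}\label{main}
Assume (A). There is a constant $\lambda\in\R$, independent of $G$, such that $|U(t,m)-\lambda t|\le C(1+|m|_2^2)$ for all $t\ge0$ and $m\in\PP$. Moreover:
\begin{enumerate}
\item[(i)] If (AH) holds, then \eqref{EHJB} has a weak KAM solution $V$ such that
\[
\lim_{t\to+\infty}\ \sup_{m\in\BB_R}\big|U(t,m)-\lambda t-V(m)\big|=0\qquad\text{for every }R>0.
\]
\item[(ii)] If (CE) holds, then $U(t,\cdot)-\lambda t$ converges to a weak KAM solution of \eqref{EHJB}, uniformly on compact subsets of $\PP$.
\item[(iii)] There is a dense $G_\delta$ subset of $\mathrm{Lip}_b$, independent of $G$, such that for every $F$ in this set the conclusion of (ii) holds for the running cost $L(x,a,m)+F(m)$, with its own constant $\lambda$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{counter}
Let $d=3$ and let $\sigma$ be arbitrary. There are $F,G\colon\PP\to\R$ such that $L(x,a,m):=\frac12|a+x|^2+F(m)$ and $G$ satisfy (A) with $\kappa=\frac12$, and:
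\begin{enumerate}
\item[(a)] $\lambda=0$, and $U(t,\delta_0)$ has no limit as $t\to+\infty$;
\item[(b)] \eqref{EHJB} has no weak KAM solution, for any value of the constant;
\item[(c)] if $\sigma=0$, then $F$ and $G$ are locally Lipschitz functions of finitely many moments $\int f_j\,dm$, where the $f_j$ are smooth with bounded second derivatives.
\end{enumerate}
Property (a) can also be achieved with $F,G\in\mathrm{Lip}_b$.
\end{theorem}

By (c), the homogeneity in Theorem~\ref{main}(i) cannot be dropped even for costs that depend on finitely many smooth moments.

\subsection{Outline of the proof}
Assumption (A) yields the constant $\lambda$ and shows that $U(t+h,m)-U(t,m)\to\lambda h$ (Proposition~\ref{prop:stat}). By Theorem~\ref{counter}, what is still missing is compactness. For Theorem~\ref{main}(i) we look for it in a weaker uniform structure. For $\mu,\mu'\in\PP(\R^k)$ we define
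\begin{equation}\label{dstar}
\dd_*(\mu,\mu')^2:=\inf\int\big(|w-w'|^2+|w\xi-w'\xi'|^2\big)\,d\pi .
\end{equation}
The infimum is over all finite measure spaces $(\Omega,\pi)$ and all measurable $w,w'>0$ and $\xi,\xi'$, such that $w^2\pi$ and $w'^2\pi$ are probability measures under which $\xi$ and $\xi'$ have laws $\mu$ and $\mu'$, respectively. The measures \eqref{escape} are $\dd_*$-close to each other for small $\e$. Formula \eqref{dstar} adapts the cone construction of the Hellinger--Kantorovich distance by Liero--Mielke--Savar\'e \cite{LMS}, and the compactification behind it is that of DiPerna--Majda \cite{DM}. We use no results from these papers, and we do not need the triangle inequality for $\dd_*$.

Balls are totally bounded for $\dd_*$, and (AH) makes the costs uniformly $\dd_*$-continuous on balls. The key point is that this continuity does not deteriorate with time.

\begin{proposition}[Equicontinuity at infinity]\label{prop:key}
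Assume (A) and (AH). For all $R,\e>0$ there is $\delta>0$ such that, if $m,m'\in\BB_R$ and $\dd_*(m,m')<\delta$, then $|U(t,m)-U(t,m')|\le\e$ for all $t\ge0$.
\end{proposition}

To prove it, we join $m'$ to a nearly optimal trajectory from $m$ by a rotation of duration $\tau$. The extra velocity is of order $1/\tau$. Its first-order contribution to the cost cancels, as in the IMS localization formula \cite{CFKS}, so the total price is $O(1/\tau)$.

For (ii) and (iii) we show that nearly optimal trajectories spend most of their time near a compact set, and that this is enough for convergence (Proposition~\ref{prop:tight}).

\section{The value function}\label{sec:value}

\subsection{Definitions}
An \emph{admissible process} on $[0,T]$ consists of a filtered probability space with a $d$-dimensional Brownian motion $B$, an $\mathcal F_0$-measurable $X_0\in L^2$, and a progressively measurable control $a$ with $\int_0^T\|a_s\|_2^2\,ds<\infty$. We put $X_s:=X_0+\int_0^sa_r\,dr+\sigma B_s$ and $m_s:=\law(X_s)$. The infimum in \eqref{MFC} is over all admissible processes with $m_0=m$, and we also denote it by $S_TG(m)$. A process is \emph{$\eta$-optimal} if its cost is at most $U(T,m)+\eta$. We always take $\eta\in(0,1]$.

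By disintegrating with respect to $X_0$, we can realize a given admissible process on an extension of any probability space that carries a variable with law $m_0$. The variables on the original space then become $\mathcal F_0$-measurable. In particular, two processes can be concatenated when the final law of the first is the initial law of the second. This gives the dynamic programming principle $S_{t+s}=S_tS_s$. We use it in the form
\begin{equation}\label{DPP}
U(T,m_0)\le\int_0^s\hL(X_r,a_r)\,dr+U(T-s,m_s),\qquad 0\le s\le T,
\end{equation}
where the right-hand side is at most $U(T,m_0)+\eta$ if the process is $\eta$-optimal.

\begin{definition}\label{def:wkam}
A \emph{weak KAM solution} of \eqref{EHJB} is a function $V$ that satisfies (A2) and $S_tV=V+\lambda t$ for all $t\ge0$.
\end{definition}

This fixed point form of the ergodic problem is also used in \cite{CM} and \cite[Proposition 4.2]{FR}.

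\subsection{Two reductions}\label{sec:red}
By It\^o's formula,
\[
|m_T|_2^2-|m_0|_2^2=2\int_0^T\langle X_s,a_s\rangle\,ds+T\operatorname{tr}(\sigma\sigma^\top).
\]
Replacing $(L,G)$ by $(L_\kappa,G+\kappa|\cdot|_2^2)$ therefore adds $\kappa|m|_2^2+\kappa T\operatorname{tr}(\sigma\sigma^\top)$ to the cost of every process starting from $m$. This preserves all of our assumptions and conclusions. Hence we take $\kappa=0$ in the proofs of section~\ref{sec:proof} and Appendix~\ref{app}.

Next we separate the noise from the trajectory. Let
\begin{equation}\label{ON}
O_s:=\int_0^se^{-(s-r)}\sigma\,dB_r,\qquad N_s:=X_s-O_s .
\end{equation}
The process $O$ is Gaussian, independent of $\mathcal F_0$, and has moments bounded uniformly in $s$. The process $N$ is absolutely continuous, with $N_0=X_0$ and $\dot N=a+O$. Conversely, if $M$ is adapted and absolutely continuous with $M_0$ and $\dot M$ square integrable, then $M+O$ is admissible with control $\dot M-O$.

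\subsection{Estimates uniform in time}
The following three lemmas assume (A). Their proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:conf}
There is $C$, depending only on $\sigma$ and the constants in (A), such that every $1$-optimal process for $U(T,m)$ satisfies
\[
\|X_s\|_2^2+\int_s^{(s+1)\wedge T}\|a_r\|_2^2\,dr\le C(1+|m|_2^2),\qquad 0\le s\le T.
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
For all $t\ge0$ and $m,m'\in\PP$, we have $|U(t,m)-U(t,m')|\le C(1+|m|_2+|m'|_2)\,\dd_2(m,m')$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
For every $R$ there is $K_R\ge1$ such that every $\eta$-optimal process starting in $\BB_R$ satisfies
\[
\int_I\|a_s\|_2^2\,\one_{\{\|a_s\|_2>K_R\}}\,ds\le C\eta
\]
on every interval $I$ of length at most one.
\end{lemma}

\section{Applications}\label{sec:appl}

\subsection{Confining drifts}\label{sec:drift}
Consider the dynamics $dX_s=(b(X_s,m_s)+\alpha_s)\,ds+\sigma\,dB_s$ with running cost $\frac12|\alpha_s|^2+F(m_s)$. This is \eqref{MFC} with $L=\frac12|a-b(x,m)|^2+F(m)$.

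\begin{corollary}\label{cor:drift}
Let $1\le p\le2$. Assume that $b$ is Lipschitz in $(x,m)$ and $F$ is Lipschitz in $m$, both with respect to $\dd_p$, and that $G$ is $\dd_2$-Lipschitz. Assume also that
\[
x\cdot b(x,m)\le-c|x|^2+c'|m|_2^2+C,\qquad\text{with }0\le c'<c .
\]
If $p<2$, then the conclusion of Theorem~\ref{main}(ii) holds. If $p=2$, $b$ is affine in $x$ and in the mean of $m$, and $F,G$ are asymptotically homogeneous, then the conclusion of Theorem~\ref{main}(i) holds.
\end{corollary}

By Theorem~\ref{counter}, the homogeneity cannot be omitted when $p=2$.

\begin{proof}
Take $\kappa:=(c-c')/4$. With $\alpha=a-b(x,m)$, Young's inequality gives
\begin{equation}\label{ptwise}
L_\kappa(x,a,m)\ge\tfrac14|\alpha|^2+(2\kappa c-4\kappa^2)|x|^2-2\kappa c'|m|_2^2+F(m)-C .
\end{equation}
Since $2\kappa(c-c')-4\kappa^2>0$, integration yields (A1)(3). The rest of (A) is immediate.

Let $p<2$, $\|(X,a)\|_2\le R$ and $\Pb(A)\le\delta$. The $\dd_p$-distance between $m:=\law(X)$ and $\law(X\one_{A^c})$ is at most $R\delta^{1/p-1/2}$. Hence, up to an error $C_R\delta^{1/p-1/2}$, the difference $\hL_\kappa(X,a)-\hL_\kappa(X\one_{A^c},a\one_{A^c})$ equals
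\[
\E\big[\one_A\big(L_\kappa(X,a,m)-L_\kappa(0,0,m)\big)\big].
\]
By \eqref{ptwise}, this is at least $(2\kappa c-4\kappa^2)\|X\one_A\|_2^2-C_R\delta$. So (CE) holds.

In the second case $\hL-F$ is a polynomial in the first and second moments of $(X,a)$, so (AH) holds.
\end{proof}

\subsection{Strongly convex running costs}
For smooth displacement monotone data, quantitative long-time results are available in \cite{CiM}. The next statement needs no differentiability in $(x,m)$ and no convexity of $G$.

\begin{corollary}
Assume that $L$ satisfies (A1) except possibly (3), and that $\hL(X,a)-\nu\|(X,a)\|_2^2$ is convex in $(X,a)$ for some $\nu>0$. Assume that $G$ satisfies the Lipschitz bound in (A2) and $G\ge-C(1+|\cdot|_2)$. Then the conclusion of Theorem~\ref{main}(ii) holds.
\end{corollary}

\begin{proof}
Take $\kappa:=\nu/2$. Then $\hL_\kappa-\frac\nu2\|(X,a)\|_2^2$ is convex, and (A) follows. The function $\Phi(X,a):=\hL_\kappa(X,a)-\frac\nu2\|X\|_2^2$ is convex, depends only on the law, and is Lipschitz on balls. To obtain (CE) it suffices to show that $\Phi(\Xi\one_{A^c})\le\Phi(\Xi)+C_R\sqrt\delta$ whenever $\|\Xi\|_2\le R$ and $\Pb(A)=\delta\in(0,\frac14]$.

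We may work on $[0,1]$ with Lebesgue measure. Let $n:=\lfloor1/(4\delta)\rfloor$. The set $A^c$ contains $2n$ disjoint sets of measure $\delta$, and $n$ of them, say $A_1,\dots,A_n$, satisfy $\|\Xi\one_{A_i}\|_2^2\le R^2/n$. Let $\Xi_i$ be the composition of $\Xi$ with a measure preserving exchange of $A$ and $A_i$. Then
\[
\Xi_i-\Xi\one_{A^c}=\Xi_i\one_{A_i}-\Xi\one_{A_i}+\Xi_i\one_A .
\]
The terms $\Xi_i\one_{A_i}$ have disjoint supports and norm at most $R$, and the other two terms have norm at most $R/\sqrt n$. So $\frac1n\sum_i\Xi_i$ is within $3R/\sqrt n$ of $\Xi\one_{A^c}$. Since $\Phi(\frac1n\sum_i\Xi_i)\le\Phi(\Xi)$, the claim follows.
\end{proof}

\subsection{A problem whose optimal trajectories leave every compact set}\label{sec:noturnpike}
Let $\sigma=0$, $G=0$ and
\[
L=\tfrac12|a|^2+F(m),\qquad F(m):=\big||m|_2^2-1\big|+\int\min\{|x|,1\}\,m(dx).
\]
Assumptions (A) and (AH) hold with $\kappa=0$. We have $F>0$, and $F$ tends to zero along \eqref{escape}, so $\lambda=0$. Consequently $\int_0^TF(m_s)\,ds\le C$ along every $1$-optimal process from $\delta_0$. Each compact subset of $\PP$ has a neighborhood on which $F$ is bounded below by a positive constant. The time spent in that neighborhood is therefore bounded independently of $T$. Nevertheless, $U(t,\cdot)$ converges uniformly on balls by Theorem~\ref{main}(i).

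\section{Proof of the main result}\label{sec:proof}

In this section (A) holds with $\kappa=0$.

\subsection{Construction of the ergodic constant}

\begin{proposition}\label{prop:erg}
There is $\lambda\in\R$, independent of $G$, such that $-C\le U(t,m)-\lambda t\le C(1+|m|_2^2)$.
\end{proposition}

\begin{proof}
Let $u(t):=U(t,\delta_0)$, which is locally bounded. By Lemmas~\ref{lem:conf} and~\ref{lem:lip}, every $1$-optimal process from $\delta_0$ satisfies $|G(m_t)|+|U(s,m_t)-u(s)|\le C$ for all $s$ and $t$. Applying \eqref{DPP} to a $1$-optimal process for $u(t)$, and then to one for $u(t+s)$, we obtain
\[
|u(t+s)-u(t)-u(s)|\le C .
\]
By Fekete's lemma, $\lambda:=\lim u(t)/t$ equals both $\inf(u(t)+C)/t$ and $\sup(u(t)-C)/t$. Hence $|u(t)-\lambda t|\le C$, and Lemma~\ref{lem:lip} gives $|U(t,m)-\lambda t|\le C(1+|m|_2^2)$.

For the uniform lower bound, choose $K$ with $c_LK^2\ge C_L+|\lambda|$. Given an admissible process on $[0,t]$, let $s$ be the first time at which $m_s\in\BB_K$, or $s=t$ if there is none. Then $\int_0^s(\hL-\lambda)\ge0$. The remaining cost is at least $U(t-s,m_s)\ge\lambda(t-s)-C$, either because $m_s\in\BB_K$ or because $s=t$ and $G\ge-C_G$.

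Finally, two terminal costs satisfying (A2) differ by a bounded amount on balls. By Lemma~\ref{lem:conf}, they give the same $\lambda$.
\end{proof}

Subtracting $\lambda$ from $L$, we assume $\lambda=0$ from now on, except in the proof of Theorem~\ref{main}(iii).

\subsection{Asymptotic stationarity}
For degenerate viscous equations on the finite-dimensional torus, an estimate of the following type was obtained in \cite{CGMT} by the nonlinear adjoint method. We use a change of time, which requires no compactness.

\begin{proposition}\label{prop:stat}
For $m\in\BB_R$, $t\ge1$ and $0\le h\le1$, we have $|U(t+h,m)-U(t,m)|\le C_R\,t^{-1/4}$.
\end{proposition}

\begin{proof}
Let $f(t):=U(t,m)$, so that $|f|\le C_R$. We first show that
\begin{equation}\label{mid}
f((1+\e)T)+f((1-\e)T)-2f(T)\le C_R\,\e^{4/3}T,\qquad T\ge1,\quad0<\e\le\tfrac12 .
\end{equation}
Let $(X,a)$ be $\eta$-optimal for $f(T)$. Put $K:=\e^{-2/3}$ and $O^K_s:=\int_0^se^{-K(s-r)}\sigma\,dB_r$, so that $\|O^K_s\|_2\le CK^{-1/2}$. For $k=1\pm\e$ define
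\[
X^\pm_{ks}:=X_s+(\sqrt k-1)\,O^K_s,\qquad0\le s\le T .
\]
This process is admissible on $[0,kT]$ for the Brownian motion $\sqrt k\,B_{\cdot/k}$, with control
\[
a^\pm_{ks}=k^{-1}\big(a_s-(\sqrt k-1)KO^K_s\big).
\]
With $v_s:=a_s+\frac12KO^K_s$, we have
\[
\|X^\pm_{ks}-X_s\|_2\le C\e^{4/3},\qquad\|\e v_s\|_2\le C\e^{2/3}(1+\|a_s\|_2),
\]
\[
\|a^\pm_{ks}-(a_s\mp\e v_s)\|_2\le C\e^{5/3}(1+\|a_s\|_2).
\]
By (A1)(1) and Lemma~\ref{lem:conf}, the sum of the costs of $X^+$ and $X^-$ is at most
\[
\int_0^T\Big((1+\e)\hL(X_s,a_s-\e v_s)+(1-\e)\hL(X_s,a_s+\e v_s)\Big)ds+2G(m_T)+C_R\,\e^{4/3}T .
\]
By (A1)(1)--(2), the integrand is at most $2\hL(X_s,a_s)+C_R\e^{4/3}(1+\|a_s\|_2^2)$. Letting $\eta\to0$ gives \eqref{mid}.

Now let $t\ge16$ and $|h|\le1$, and set $D_j:=2^{-j}(f(t+2^jh)-f(t))$. Choose $n$ with $2^n\le t^{1/4}<2^{n+1}$. For $j<n$, inequality \eqref{mid} centered at $t+2^jh$ gives $D_{j+1}\le D_j+C_R2^{j/3}t^{-1/3}$. Therefore
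\[
f(t+h)-f(t)=D_0\ge D_n-C_R2^{n/3}t^{-1/3}\ge-C_R\,t^{-1/4}.
\]
Since $h$ may have either sign, this yields the two-sided bound for $t\ge16$. For $1\le t\le16$ the bound follows from $|f|\le C_R$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(i)}

\begin{lemma}\label{lem:dstar}
For every $\delta>0$, each ball of $\PP(\R^k)$ is covered by finitely many sets of $\dd_*$-diameter at most $\delta$. Every asymptotically homogeneous function is uniformly $\dd_*$-continuous on each ball.
\end{lemma}

\begin{proof}
Let $\mathbb S$ be the closed hemisphere $\{(\theta^0,\theta')\in\R\times\R^k:|(\theta^0,\theta')|=1,\ \theta^0\ge0\}$. Let $\Pi\mu$ be the image of $(1+|z|^2)\mu(dz)$ under $z\mapsto(1,z)/\sqrt{1+|z|^2}$. It is a measure on $\mathbb S$ of mass $M:=1+|\mu|_2^2$, carried by $\{\theta^0>0\}$.

Given $\mu$ and $\mu'$, take an optimal coupling $(\Theta,\Theta')$ of $\Pi\mu/M$ and $\Pi\mu'/M'$. Define $(w,w\xi):=\sqrt M\,\Theta$ and $(w',w'\xi'):=\sqrt{M'}\,\Theta'$. This is a competitor in \eqref{dstar}, so
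\[
\dd_*(\mu,\mu')\le|\sqrt M-\sqrt{M'}|+\sqrt M\,\dd_2(\Pi\mu/M,\Pi\mu'/M').
\]
The first claim follows because the space of probability measures on $\mathbb S$ is compact.

Next let $g$ be Lipschitz on $\mathbb S$, and let $\tilde g$ be its $2$-homogeneous extension. For any competitor in \eqref{dstar} we have $\int g\,d\Pi\mu=\int\tilde g(w,w\xi)\,d\pi$, and similarly for $\mu'$. Since $|\tilde g(\zeta)-\tilde g(\zeta')|\le C(|\zeta|+|\zeta'|)|\zeta-\zeta'|$, it follows that
\[
\Big|\int g\,d(\Pi\mu-\Pi\mu')\Big|\le C(\sqrt M+\sqrt{M'})\,\dd_*(\mu,\mu').
\]
Suppose that $(\mu_n)$ and $(\mu_n')$ are bounded and $\dd_*(\mu_n,\mu_n')\to0$. Every subsequence has a further subsequence along which $\Pi\mu_n$ and $\Pi\mu_n'$ converge weakly to the same limit. For $f\in\mathcal C_k$, the function $f(z)/(1+|z|^2)$ extends continuously to $\mathbb S$. So Definition~\ref{def:AH} applies to the interlaced sequence, and $\Phi(\mu_n)-\Phi(\mu_n')\to0$.
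\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The case $t=0$ is covered by Lemma~\ref{lem:dstar}. Fix $t>0$, $\tau\ge1$, $\delta\in(0,1)$ and $m,m'\in\BB_R$ with $\dd_*(m,m')<\delta$. The constants below do not depend on $t$, $\tau$ or $\delta$.

\step{1}{Set-up}
Take a competitor in \eqref{dstar} with value less than $\delta^2$. Replacing $\pi$ by $w^2\pi$ and dividing both weights by $w$, we obtain a probability space $(\Omega,\Pb)$ and variables $X_0$, $X_0'$ and $w>0$ such that $X_0$ has law $m$ under $\Pb$, $X_0'$ has law $m'$ under $w^2\Pb$, and
\begin{equation}\label{close}
\E\big[(1-w)^2+|X_0-wX_0'|^2\big]\le\delta^2 .
\end{equation}
Extend this space so that it carries an $\eta$-optimal process $(X,a)$ for $U(t,m)$, with $w$ and $X_0'$ measurable with respect to $\mathcal F_0$. Let $O$ and $N$ be as in \eqref{ON}. By Lemma~\ref{lem:conf}, $\|X_s\|_2+\|N_s\|_2\le C_R$.

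Put $p:=\min\{1,w\}$ and $q:=|1-w^2|^{1/2}$, so that $p^2+q^2=\max\{1,w\}^2$. Since $\E w^2=1$,
\begin{equation}\label{eps0}
\e_0:=\E(1-w^2)_+=\E(w^2-1)_+=\tfrac12\E q^2\le\delta .
\end{equation}
Define $\varphi\in[0,\frac\pi2)$ by $\tan\varphi=q/p$. For $0\le s\le\tau$ let
\[
\theta_s:=\varphi\,s/\tau\quad\text{on }\{w\le1\},\qquad\theta_s:=\varphi\,(1-s/\tau)\quad\text{on }\{w>1\}.
\]

\step{2}{The rotation}
We split each particle into two. Let $\widetilde\Omega$ be the disjoint union of two sheets: a copy of $\Omega$ and a copy of $\{q>0\}$. Let $\pi$ be the measure that coincides with $\Pb$ on each sheet. Define
\[
(g,h_s):=(p,\cos\theta_s)\ \text{ on the first sheet},\qquad(g,h_s):=(q,\sin\theta_s)\ \text{ on the second}.
\]
Then $\mathbb Q:=g^2\pi/(1+\e_0)$ is a probability measure. The sheet and the weight $g$ are known at time zero, so $B$ is a Brownian motion under $\mathbb Q$. On $[0,t\wedge\tau]$ the process
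\[
\widetilde X_s:=\frac{h_s}{g}N_s+O_s,\qquad\text{with control}\quad\tilde a_s=\frac{\dot h_sN_s+h_s\dot N_s}{g}-O_s,
\]
is admissible under $\mathbb Q$. Square integrability holds because $h$ and $\dot h$ are bounded. Let $\tilde m_s$ be the law of $\widetilde X_s$.

\step{3}{The end points}
Consider time $0$. On $\{w\le1\}$, the first particle has weight $w^2$ and position $X_0/w$, and the second has weight $1-w^2$ and position $0$. On $\{w>1\}$, both particles are at $X_0/w$, with total weight $w^2$. Hence
\[
\tilde m_0=\frac{m''+\e_0\delta_0}{1+\e_0},
\]
where $m''$ is the law of $X_0/w$ under $w^2\Pb$. By \eqref{close}, $\dd_2(m'',m')\le\delta$.

Consider time $\tau$, if $t\ge\tau$. On $\{w\le1\}$, both particles are at $X_\tau$, with total weight $1$. On $\{w>1\}$, the first has weight $1$ and position $X_\tau$, and the second has weight $w^2-1$ and position $O_\tau$. Hence $\tilde m_\tau=(m_\tau+\e_0\law(O_\tau))/(1+\e_0)$. By \eqref{eps0},
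\begin{equation}\label{ends}
\dd_2(\tilde m_0,m')\le C_R\sqrt\delta,\qquad\dd_2(\tilde m_\tau,m_\tau)\le C_R\sqrt\delta .
\end{equation}

\step{4}{The running cost}
Let $0<s<\tau$ with $s\le t$. Then $h_s>0$ on $\widetilde\Omega$. Summing over the sheets above a point of $\Omega$, we have
\[
\sum h_s^2=1,\qquad\sum h_s\dot h_s=0,\qquad\sum\dot h_s^2=\dot\theta_s^2\le4/\tau^2 .
\]
Thus $h_s^2\pi$ is a probability measure that projects to $\Pb$. Under it, the variable $v_s:=(\dot h_s/h_s)N_s$ has conditional mean zero given the point of $\Omega$, and second moment at most $C_R/\tau^2$. Let $\mu_s$ be the law of $(X_s,a_s+v_s)$ under $h_s^2\pi$. Its first marginal is $m_s$, so (A1)(2) and Jensen's inequality give
\begin{equation}\label{jensen}
\hL(\mu_s)\le\hL(X_s,a_s)+C_R/\tau^2 .
\end{equation}

We compare $\mu_s$ with the law $\tilde\mu_s$ of $(\widetilde X_s,\tilde a_s)$ under $\mathbb Q$. From $X=N+O$ and $\dot N=a+O$ we get the identity
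\begin{equation}\label{ident}
g\,(1,\widetilde X_s,\tilde a_s)-h_s\,(1,X_s,a_s+v_s)=(g-h_s)\,(1,O_s,-O_s).
\end{equation}
We claim that $|g-h_s|\le q$. On the second sheet, $0\le\sin\theta_s\le q$. On the first sheet, $\cos\theta_s$ and $p$ both lie in $[\min\{w,1/w\},1]$, an interval of length at most $|1-w|\le q$. This proves the claim.

Since $O_s$ is independent of $\mathcal F_0$, it follows from \eqref{eps0} that the right-hand side of \eqref{ident} has norm at most $C\sqrt\delta$ in $L^2(\pi)$. Hence $\mu_s$ and $\tilde\mu_s$ have second moments at most $C_R(1+\|a_s\|_2^2)$. Using the weights $h_s$ and $g/\sqrt{1+\e_0}$ in \eqref{dstar}, we find
\begin{equation}\label{dclose}
\dd_*(\tilde\mu_s,\mu_s)\le C_R(1+\|a_s\|_2)\sqrt\delta,\qquad\dd_*(\tilde m_s,m_s)\le C_R\sqrt\delta .
\end{equation}
By (AH) and Lemma~\ref{lem:dstar}, there is a modulus $\omega_R$ such that $\hL(\tilde\mu_s)\le\hL(\mu_s)+\omega_R(\delta)$ whenever $\|a_s\|_2\le K_R$. At all other times both costs are bounded in absolute value by $C_R\|a_s\|_2^2$. Together with Lemma~\ref{lem:trunc} and \eqref{jensen}, this gives
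\begin{equation}\label{run}
\int_0^{t\wedge\tau}\hL(\tilde\mu_s)\,ds\le\int_0^{t\wedge\tau}\hL(X_s,a_s)\,ds+\frac{C_R}\tau+\tau\omega_R(\delta)+C_R\tau\eta .
\end{equation}

\step{5}{Conclusion}
If $t\ge\tau$, then $U(t-\tau,\tilde m_\tau)\le U(t-\tau,m_\tau)+C_R\sqrt\delta$ by \eqref{ends} and Lemma~\ref{lem:lip}. If $t<\tau$, then $G(\tilde m_t)\le G(m_t)+\omega_R(\delta)$ by \eqref{dclose} and (AH), after enlarging $\omega_R$. In both cases we apply \eqref{DPP} to $\widetilde X$ and to $X$ at time $t\wedge\tau$, use \eqref{run} and the first bound in \eqref{ends}, and let $\eta\to0$. We obtain
\[
U(t,m')\le U(t,m)+\frac{C_R}{\tau}+(\tau+1)\,\omega_R(\delta)+C_R\sqrt\delta .
\]
We choose first $\tau$ large and then $\delta$ small. The roles of $m$ and $m'$ are symmetric, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
By Propositions~\ref{prop:key} and~\ref{prop:erg} and Lemma~\ref{lem:dstar}, the family $(U(t,\cdot))_{t\ge0}$ is totally bounded for the supremum norm on each ball. A diagonal argument gives $T_n\to+\infty$ and $V$ such that $U(T_n,\cdot)\to V$ uniformly on balls. By Lemma~\ref{lem:lip} and Proposition~\ref{prop:erg}, $V$ satisfies (A2).

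Fix $R$. By Lemma~\ref{lem:conf}, the $1$-optimal processes starting in $\BB_R$ stay in a ball $\BB_{R'}$. Hence \eqref{DPP} gives, for $m\in\BB_R$ and $t\ge0$,
\[
|U(t+T_n,m)-U(t+T_k,m)|\le\sup_{\BB_{R'}}|U(T_n,\cdot)-U(T_k,\cdot)| .
\]
For fixed $t$, Proposition~\ref{prop:stat} shows that $U(t+T_k,m)\to V(m)$ as $k\to\infty$. Therefore
\[
\sup_{t\ge0}\ \sup_{\BB_R}|U(t+T_n,\cdot)-V|\le\sup_{\BB_{R'}}|U(T_n,\cdot)-V|\xrightarrow{n\to\infty}0,
\]
which is the asserted convergence.

Letting $T\to+\infty$ in \eqref{DPP} gives $V\le S_tV$. Using $\eta$-optimal processes in \eqref{DPP}, we also get $U(t+s,m)\ge S_tV(m)-\sup_{\BB_{R'}}|U(s,\cdot)-V|$ for $m\in\BB_R$. Letting $s\to+\infty$ gives $V\ge S_tV$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(ii) and (iii)}
For a compact set $\KK\subset\PP$ let $\varrho_\KK:=\min\{1,\dist(\cdot,\KK)\}$. We call the problem \emph{tight} if for every $m\in\PP$ and $\e>0$ there is a compact $\KK$ such that, for all large $T$, every $T^{-1}$-optimal process for $U(T,m)$ satisfies $\int_0^T\varrho_\KK(m_s)\,ds\le\e T$.

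\begin{proposition}\label{prop:tight}
If the problem is tight, then $U(t,\cdot)$ converges to a weak KAM solution, uniformly on compact sets.
\end{proposition}

\begin{proof}
Let $V:=\liminf_{t\to+\infty}U(t,\cdot)$, which satisfies (A2). By \eqref{DPP}, every admissible process satisfies
\begin{equation}\label{sub}
V(m_r)\le\int_r^s\hL+V(m_s),\qquad r\le s .
\end{equation}
Fix $m$ and $\e\in(0,1)$. In this proof the constants may depend on $m$, but not on $\e$. Choose $T_n\to+\infty$ with $U(T_n,m)\to V(m)$, and let $(X^n,a^n)$ be $T_n^{-1}$-optimal, with laws $m^n_s$. By tightness there is a compact $\KK$ such that, for large $n$, we have $\dist(m^n_s,\KK)\le\e$ outside a set of times of measure at most $T_n/10$. Cover $\KK$ by finitely many $\e$-balls with centers $k_i$. We say that the $n$-th process \emph{visits} $k_i$ at time $s$ if $s\le T_n/2$ and $\dd_2(m^n_s,k_i)\le2\e$.

There are finitely many centers, so for $n\ge n_0$ we have $V(k_i)\le U(T_n-s,k_i)+\e$ for all $i$ and all $s\le T_n/2$. Increasing $n_0$, we deduce from Lemma~\ref{lem:lip}, \eqref{DPP} and \eqref{sub} that every visit with $n\ge n_0$ satisfies
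\begin{equation}\label{calib}
\Big|\int_0^s\hL(X^n_r,a^n_r)\,dr+V(k_i)-V(m)\Big|\le C\e .
\end{equation}
For each $j$ choose $\tau_j$ with $U(\tau_j,k_j)\le V(k_j)+\e$. For each center $k_i$ that is visited for some $n\ge n_0$, fix one such visit, at a time $s_i$. By \eqref{calib} and \eqref{DPP},
\begin{equation}\label{entry}
U(s_i+r,m)\le V(m)-V(k_i)+U(r,k_i)+C\e\qquad\text{for all }r\ge0 .
\end{equation}

Let $t>0$. For $n$ large we have $T_n/2-t>2T_n/10$. So there is $s$ such that the $n$-th process visits some $k_i$ at time $s$ and some $k_j$ at time $s+t$. Applying \eqref{calib} at both times,
\[
U(t+\tau_j,k_i)\le\int_s^{s+t}\hL(X^n_r,a^n_r)\,dr+U(\tau_j,k_j)+C\e\le V(k_i)+C\e .
\]
With \eqref{entry}, this gives $U(t+s_i+\tau_j,m)\le V(m)+C\e$. The shifts $s_i+\tau_j$ belong to a finite set that does not depend on $t$. Hence Proposition~\ref{prop:stat} yields $\limsup_{t\to+\infty}U(t,m)\le V(m)+C\e$. So $U(t,m)\to V(m)$, and the convergence is uniform on compact sets by Lemma~\ref{lem:lip}.

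Finally, \eqref{calib} at time $s+t$ and \eqref{sub} on $[t,s+t]$ give $S_tV(m)\le V(m)+C\e$. Together with \eqref{sub}, this shows that $S_tV=V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
We check tightness. Let $T\ge1$, and let $(X,a)$ be $T^{-1}$-optimal for $U(T,m)$ with $m\in\BB_R$. By Lemmas~\ref{lem:conf} and~\ref{lem:trunc},
\[
\int_0^T\big(\|N_s\|_2^2+\|\dot N_s\|_2^2\big)ds\le C_RT,\qquad\int_{\{\|a_s\|_2>K_R\}}\|a_s\|_2^2\,ds\le C .
\]
Fix $n\in\mathbb N$. By the pigeonhole principle there is $\rho\in\{2^n,2^{n+1},\dots,2^{2n-1}\}$ such that
\[
\int_0^T\E\big[(|N_s|^2+|\dot N_s|^2)\one_{\{\rho<|N_s|\le2\rho\}}\big]ds\le C_RT/n .
\]
Let $\zeta\colon\R^d\to\R^d$ be smooth, with $\zeta(x)=x$ for $|x|\le1$ and $\zeta(x)=0$ for $|x|\ge2$. Consider the admissible process $\widetilde X:=\rho\,\zeta(N/\rho)+O$, with control $\tilde a$. The event $A_s:=\{|N_s|>\rho\}$ has probability at most $C_R4^{-n}$, and
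\[
\big|(\widetilde X_s,\tilde a_s)-(X_s,a_s)\one_{A_s^c}\big|\le2|O_s|\one_{A_s}+C(|N_s|+|\dot N_s|)\one_{\{\rho<|N_s|\le2\rho\}} .
\]
We use (A1)(1) and the Cauchy--Schwarz inequality, and then (CE) at the times when $\|a_s\|_2\le K_R$. This gives
\[
\int_0^T\hL(\widetilde X_s,\tilde a_s)\,ds\le\int_0^T\hL(X_s,a_s)\,ds-\nu\int_0^T\|X_s\one_{A_s}\|_2^2\,ds+\e_nT+C_R,
\]
where $\e_n\to0$ as $n\to\infty$, independently of $T$ and of the process.

The laws of $X$ and $\widetilde X$ stay in a ball of radius $C_R$. By Proposition~\ref{prop:erg}, the left-hand side is therefore at least $-C_R$, and the first term on the right is at most $C_R$. Hence
\[
\nu\int_0^T\|X_s\one_{A_s}\|_2^2\,ds\le\e_nT+C_R .
\]
Since $|X_s\one_{A_s^c}|\le4^n+|O_s|$, the laws of $X_s\one_{A_s^c}$ have fourth moments bounded by a constant depending only on $n$ and $\sigma$. So they lie in a compact set $\KK_n$, and $\varrho_{\KK_n}(m_s)\le\|X_s\one_{A_s}\|_2$. Taking $n$ large proves tightness.
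\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The argument is in the spirit of Ma\~n\'e's work on generic Lagrangians \cite{Man}. For $F\in\mathrm{Lip}_b$, the cost $L+F$ satisfies (A1). Let $\lambda(F)$ be its ergodic constant, which is $1$-Lipschitz in $F$ for the supremum norm. For $j\in\mathbb N$, let $\mathcal G_j$ be the set of $F$ for which there are a compact $\KK$ and $\delta>0$ with
\begin{equation}\label{Gj}
\lambda(F)-\lambda(F-\delta\varrho_\KK)<\delta/j .
\end{equation}
This set is open.

To see that it is dense, fix $F_0\in\mathrm{Lip}_b$, $\delta>0$ and $T\ge1$. Let $X$ be a $1$-optimal process from $\delta_0$ for the costs $(L+F_0,0)$ and the horizon $T$. Let $\xi$ be an $\mathcal F_0$-measurable variable with law $m_T$. The process $X_s+(1-s)_+\xi$ starts and ends with law $m_T$. By Lemma~\ref{lem:conf} and Proposition~\ref{prop:erg}, its running cost is at most $\lambda(F_0)T+C$, with $C$ independent of $T$. Its laws form a compact set $\KK$, on which $\varrho_\KK$ vanishes. Repeating this loop shows that $F:=F_0+\delta\varrho_\KK$ satisfies $\lambda(F)\le\lambda(F_0)+C/T$. For large $T$ this is \eqref{Gj}, and the norm of $F-F_0$ is at most $2\delta$.

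By Baire's theorem, $\bigcap_j\mathcal G_j$ is a dense $G_\delta$ set. Let $F$ belong to it, let $G$ satisfy (A2), and fix $m$ and $j$. Take $\KK$ and $\delta$ as in \eqref{Gj}. By Proposition~\ref{prop:erg}, any $1$-optimal process from $m$ for the costs $(L+F,G)$ satisfies
\[
\int_0^T(\hL+F)\le\lambda(F)T+C',\qquad\int_0^T(\hL+F-\delta\varrho_\KK)\ge\lambda(F-\delta\varrho_\KK)\,T-C',
\]
with $C'$ independent of $T$. Subtracting, we get $\int_0^T\varrho_\KK(m_s)\,ds\le T/j$ for large $T$. So the problem is tight, and Proposition~\ref{prop:tight} applies.
\end{proof}

\section{Counterexample with a confining drift}\label{sec:counter}

We now prove Theorem~\ref{counter}. The running cost will force the population to keep one unit of second moment in one of a sequence of wells that tend to infinity. Staying in the $n$-th well costs $1/T_n$ per unit time, and changing wells has a fixed price. Occupying the $n$-th well also opens a cheap but slow path to a terminal reward. This path is useful for horizons of order $T_n$, but not for horizons between the scales $T_n$ and $T_{n+1}$. The slow paths come from Whitney's example of a function that is not constant on an arc of critical points \cite{Wh}. Examples of this kind were used in Aubry--Mather theory by Mather \cite{Mat}.

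\begin{proof}[Proof of Theorem~\ref{counter}]
We write $x=(y,z)\in\R^2\times\R$, $X=(Y,Z)$ and $\bar y(m):=\int y\,dm$. The last component of $\sigma B$ is $\varsigma\bar B$, where $\varsigma\ge0$ and $\bar B$ is a real Brownian motion. Let
\[
\mathcal Af:=\tfrac12\varsigma^2f''-\varsigma\tanh(z)f',
\]
and let $Z^0$ solve $dZ^0=-\varsigma\tanh(Z^0)\,dt+\varsigma\,d\bar B$ with $Z^0_0=0$. If $\varsigma=0$, then $Z^0=0$. If $\varsigma>0$, then $\mathcal A\cosh(\e z)\le C-c\cosh(\e z)$ for small $\e$. In both cases $\sup_t\E|Z^0_t|^4<\infty$. Put $C_1:=(1+\sup_t\|Z^0_t\|_2)^2$.

\step{1}{The slow paths}
There is a von Koch arc $\Gamma\subset\R^2$ with a parametrization $\mathsf k\colon[0,1]\to\Gamma$ such that $\mathsf k(0)=0$ and $|\mathsf k(s)-\mathsf k(t)|$ is comparable to $|s-t|^{2/3}$; see \cite[Section 4]{As}. Then $|\mathsf k^{-1}(y)-\mathsf k^{-1}(y')|\le C|y-y'|^{3/2}$ on $\Gamma$. By Whitney's extension theorem \cite[Chapter VI, Theorem 4]{St}, $\mathsf k^{-1}$ extends to a function on $\R^2$ with a bounded, $\frac12$-H\"older gradient that vanishes on $\Gamma$. Composing with a smooth function, we obtain a Lipschitz $C^1$ function $h\colon\R^2\to[0,10]$ and a constant $C_0\ge1$ such that
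\[
h(0)=0,\qquad h(\mathsf k(1))=10,\qquad\tfrac12|Dh|^2\le P:=C_0\big(\dist(\cdot,\Gamma)+\dist(\cdot,\Gamma)^2\big).
\]

Let $e_n:=(1,2^{-n},4^{-n})\in\R^3$. For each $n$ there is $\rho_n>0$ such that every nonnegative summable sequence $(q_k)$ satisfies
\begin{equation}\label{label}
\Big|\sum_kq_ke_k-e_n\Big|\le\rho_n\quad\Longrightarrow\quad q_n\ge0.9 .
\end{equation}
Indeed, there is a linear form that takes the value $(2^{-k}-2^{-n})^2$ at $e_k$ for every $k$. It vanishes at $e_n$ and is at least $4^{-n-1}$ at every other $e_k$, so it controls $\sum_{k\ne n}q_k$. The first coordinate controls $\sum_kq_k-1$.

Set $T_0:=0$ and $\omega_1:=\min\{1,\rho_1\}$. Suppose that $\omega_n>0$ is given. The open set $\{P<\omega_n\}$ contains $\Gamma$, so it contains a polygonal path from $0$ to $\mathsf k(1)$, of some length $l_n$. Define
\[
T_n:=\max\{l_n^2,\,T_{n-1}+1\},\qquad t_n:=200\,T_n,\qquad\omega_{n+1}:=\min\{\omega_n,\,\rho_{n+1},\,1/t_n\}.
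\]

\step{2}{The wells and the costs}
Fix $\psi\in C_c^\infty((\frac12,2))$ with $0\le\psi\le1$, nondecreasing on $[0,1]$, and with $\psi(1)=1$. If $\varsigma=0$, let $\chi(r):=r$. If $\varsigma>0$, let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,\infty)$. We will choose radii $R_n\ge1$ with $R_{n+1}\ge4R_n$ in Step 4. The functions $\psi_n(z):=R_n^2\psi(z/R_n)$ then have disjoint supports. Define
\[
r_n:=\int\psi_n\,dm,\qquad u_n:=\int(\psi_n')^2\,dm,\qquad v_n:=\int\mathcal A\psi_n\,dm,\qquad q_n:=\chi(r_n),
\]
\[
W:=\sum_n\Big(50\,\chi'(r_n)^2u_n+10\,\chi'(r_n)|v_n|\Big),\qquad\gamma:=\sup_n\Big(\omega_n-\Big|\sum_kq_ke_k-e_n\Big|\Big)_+ ,
\]
\[
F_+:=W+\Big|1-\sum_nq_n\Big|+\sum_n\frac{q_n}{T_n}+\big(P(\bar y)-\gamma\big)_++\Big(\int z^2\,dm-C_1\Big)_+ .
\]
Let $\phi(z):=\frac12z^2-\varsigma\log\cosh z$ and $f_0:=\frac12(\phi')^2-\mathcal A\phi$. Note that $f_0-\frac12z^2$ is bounded and Lipschitz. The costs are
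\[
F:=F_+-\tfrac12|\bar y|^2-\int f_0(z)\,dm,\qquad G:=-h(\bar y)-\tfrac12|\bar y|^2-\int\phi(z)\,dm .
\]
If $\varsigma=0$, these are locally Lipschitz functions of the moments of $y$, $z^2$, $\sum(\psi_n')^2$, $\sum\psi_ne_n$ and $\sum\psi_n/T_n$. This gives (c).

We check (A). For $f_n=\psi_n$, $(\psi_n')^2$ or $\mathcal A\psi_n$ we have $\sum_n|f_n'(z)|\le C(1+|z|)$. So the sequences $(r_n)$, $(u_n)$ and $(v_n)$, viewed as $\ell^1$-valued functions of $m$, are locally Lipschitz with constant $C(1+(\int z^2dm)^{1/2})$. If $\varsigma>0$, the inequality $(\psi')^2\le C\psi$ gives $u_n\le Cr_n$ and $|v_n|\le C(1+r_n)$. On this convex region, the $n$-th term of $W$ is a fixed Lipschitz function of $(r_n,u_n,v_n)$, because it vanishes for $r_n\ge\frac34$. If $\varsigma=0$, then $W=50\sum u_n$. Thus, with $E(m):=|\bar y|^2+\int z^2\,dm$, both $F$ and $G$ have local Lipschitz constant at most $C(1+\sqrt E)$. Moreover, for some $c>0$,
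\begin{equation}\label{coer}
F\ge cE-C,\qquad-10-\tfrac12|m|_2^2\le G\le C-cE .
\end{equation}
Since $L_{1/2}=\frac12|a|^2+\frac12|x|^2+F$, Assumption (A) holds with $\kappa=\frac12$.

\step{3}{The reduced cost}
Consider an admissible process from $\delta_0$. Write its control as $a=(a^y,\beta-\varsigma\tanh Z)$, and let $\bar y_t:=\E Y_t$. By Jensen's inequality and It\^o's formula,
\begin{align*}
\tfrac12\|a^y+Y\|_2^2&\ge\tfrac12|\dot{\bar y}|^2+\tfrac12|\bar y|^2+\tfrac{d}{dt}\tfrac12|\bar y|^2,\\
\tfrac12\|\beta+\phi'(Z)\|_2^2&=\tfrac12\|\beta\|_2^2+\E f_0(Z)+\tfrac d{dt}\E\phi(Z).
\end{align*}
The sum of the left-hand sides is $\frac12\|a+X\|_2^2$. Therefore the total cost on $[0,T]$ is at least
\begin{equation}\label{reduced}
I_T-h(\bar y_T),\qquad\text{where}\quad I_T:=\int_0^T\Big(\tfrac12|\dot{\bar y}_t|^2+\tfrac12\|\beta_t\|_2^2+F_+(m_t)\Big)dt\ge0 .
\end{equation}
Any Lipschitz curve $\bar y$ starting at $0$ is realized by the feedback $a^y=-Y+\dot{\bar y}+\bar y$, and for this choice the cost equals \eqref{reduced}.

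Next, $\frac d{dt}r_n(m_t)=\E[\beta_t\psi_n'(Z_t)]+v_n(m_t)$. Young's inequality and the disjointness of the supports give
\begin{equation}\label{cross}
10\sum_n\Big|\frac d{dt}q_n(m_t)\Big|\le\tfrac12\|\beta_t\|_2^2+W(m_t).
\end{equation}
Note that $q_n(m_0)=0$ for all $n$.

\step{4}{Upper bound at time $1+T_n$}
Let $\Psi:=\chi\circ\psi$. Let $\zeta$ solve $\dot\zeta=10\Psi'(\zeta)+1$ with $\zeta_0=0$ until it reaches $1$, which happens by time $1$, and let $\zeta=1$ afterwards. While $\zeta<1$, we have $\frac12\dot\zeta^2+50\Psi'(\zeta)^2=\frac12+10\frac d{dt}\Psi(\zeta)$. Since $\Psi'(1)=0$, it follows that
\[
\int_0^1\Big(\tfrac12\dot\zeta^2+50\,\Psi'(\zeta)^2\Big)dt\le10.5 .
\]
Take $A\in\mathcal F_0$ with $\Pb(A)=R_n^{-2}$, and set $Z_t:=Z^0_t+R_n\zeta_t\one_A$. Then $\|Z_t\|_2^2\le C_1$ and $\|\beta_t\|_2\le\dot\zeta_t+2\varsigma/R_n$. The fourth moment bound on $Z^0$ gives, uniformly in $t$,
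\[
r_n=\psi(\zeta_t)+O(R_n^{-1}),\qquad u_n=\psi'(\zeta_t)^2+O(R_n^{-1}),\qquad v_n=O(R_n^{-1}),
\]
and the error terms vanish if $\varsigma=0$.

We now consider the other wells, $k\ne n$. Suppose that $\varsigma>0$. For $k<n$, the event $A$ contributes at most $R_k^2/R_n^2\le\frac1{16}$ to $r_k$. Every other contribution to $r_k$, for $k\ne n$, requires $Z^0_t\ge R_k/4$. Hence $r_k\le\frac1{16}+CR_k^{-2}$. We choose $R_1$ so large that this is at most $\frac14$, and then these wells contribute nothing to $F_+$. Suppose that $\varsigma=0$. Then $r_k=u_k=0$ if $k>n$, and also if $k<n$ and $t\ge1$. In addition, $\sum_{k<n}(r_k+u_k)\le CR_{n-1}^2/R_n^2$.

Keep $\bar y_t=0$ on $[0,1]$. By the estimates above, $I_1\le10.5+1+1+o(1)$ as $R_n\to\infty$, with $R_1,\dots,R_{n-1}$ fixed. We choose $R_n$ inductively, so large that $I_1\le13$ and such that, for $t\ge1$,
\[
q_n=1,\qquad q_k=0\ \ (k\ne n),\qquad W=0,\qquad\|\beta_t\|_2^2\le1/T_n .
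\]
In particular, $\gamma\ge\omega_n$ for $t\ge1$. On $[1,1+T_n]$, let $\bar y$ run at constant speed along the $n$-th polygonal path. Then $F_+=1/T_n$ on this interval, which adds at most $\frac12+\frac12+1$ to $I$. Hence
\begin{equation}\label{upper}
U(1+T_n,\delta_0)\le15-10=5 .
\end{equation}
By \eqref{reduced} we also have $U(t,\delta_0)\ge-10$ for all $t$. Therefore $\lambda=0$.

\step{5}{Lower bound at time $t_n$}
We claim that $U(t_n,\delta_0)\ge8$. Consider any process on $[0,t_n]$. If $I_{t_n}\ge20$, then \eqref{reduced} is at least $10$. Otherwise there is a time at which $F_+\le20/t_n=0.1/T_n$. At that time
\[
\sum_{k>n}q_k\ge1-\Big|1-\sum_kq_k\Big|-\sum_{k\le n}q_k\ge1-T_nF_+\ge0.9 .
\]
There are two cases.
\begin{itemize}
\item Suppose that $q_k\ge0.9$ at some time, for some $k\le n$. Then \eqref{cross} gives $I_{t_n}\ge18$, so the cost is at least $8$.
\item Otherwise, \eqref{label} shows that $\gamma\le\omega_{n+1}\le1/t_n$ at all times. Since $P\ge\frac12|Dh|^2$,
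\[
\int_0^{t_n}\Big(\tfrac12|\dot{\bar y}|^2+(P(\bar y)-\gamma)_+\Big)dt\ge h(\bar y_{t_n})-1 .
\]
By \eqref{cross}, the terms $\frac12\|\beta\|_2^2+W$ contribute at least $9$ more to $I_{t_n}$. So the cost is again at least $8$.
\end{itemize}
Together with \eqref{upper}, this proves (a).

\step{6}{The ergodic problem}
Suppose that $V$ is a weak KAM solution. Its constant is $0$, because $\lambda$ does not depend on the terminal cost. Starting from $\delta_0$, concatenate processes that are $2^{-j}$-optimal for $S_1V$, for $j=1,2,\dots$. The resulting process is $1$-optimal for $S_TV(\delta_0)=V(\delta_0)$ for every integer $T$. By Lemma~\ref{lem:conf}, applied with terminal cost $V$, its laws stay in a ball. Both $V$ and $G$ are bounded on that ball, so \eqref{reduced} shows that $\sup_TI_T<\infty$.

By \eqref{cross}, the sequence $(q_k(m_t))_k$ converges in $\ell^1$ to a nonnegative sequence $(q_k^\infty)$ as $t\to+\infty$. Since $F_+(m_t)$ is integrable in time, we must have $\sum_kq_k^\infty=1$ and $\sum_kq_k^\infty/T_k=0$. This is impossible, and (b) follows.

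\step{7}{Bounded costs}
For $\rho>0$ let $F^\rho:=\min\{F,\rho\}$ and $G^\rho:=\max\{G,-\rho\}$. By \eqref{coer}, these functions are bounded, and they are constant where $E$ is large. Hence they belong to $\mathrm{Lip}_b$. They satisfy (A) with constants independent of $\rho$. By Lemma~\ref{lem:conf}, the $1$-optimal processes from $\delta_0$, for both the original and the truncated problem, stay in a ball that does not depend on $\rho$. For large $\rho$ the two sets of costs agree on this ball. So the values $U(t,\delta_0)$ agree for all $t$, and (a) holds for $(F^\rho,G^\rho)$.
\end{proof}

\appendix
\section{Technical results}\label{app}

As explained in section~\ref{sec:red}, we may take $\kappa=0$. By (A1)(1), $|\hL(X,a)|\le C(1+\|X\|_2^2+\|a\|_2^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We have $\|X_s-X_r\|_2\le\int_r^s\|a\|_2+C\sqrt{s-r}$ for $r\le s$. If $T<1$, comparison with the zero control gives $\int_0^T\|a\|_2^2\le C(1+|m|_2^2)$, and the claim follows.

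Let $T\ge1$. Divide $[0,T]$ into closed intervals $I_j$ of equal length in $[1,2)$, and put $e_j:=\int_{I_j}(\|X\|_2^2+\|a\|_2^2)$. It suffices to show that $e_j\le C(1+|m|_2^2)$. Let $K\ge1$, and let $I$ be a maximal union of consecutive intervals $I_j$ with $e_j>K$. Let $\Sigma$ be the sum of these $e_j$, so that $|I|\le2\Sigma/K$. Consider the competitor
\[
\widetilde X_s:=\min\{1,\dist(s,I)\}\,N_s+\one_{\{0\in I\}}(1-s)_+X_0+O_s .
\]
It starts at $X_0$, and it agrees with $X$ outside $I$ and the at most two adjacent intervals. On the adjacent intervals $e_j\le K$, so both running costs are bounded there by $CK$ in absolute value. On $I$, the running cost of $\widetilde X$ is at most $C_2(|I|+|m|_2^2)$ with $C_2$ independent of $K$, while that of $X$ is at least $c_L\Sigma-C_L|I|$. If $T\notin I$, the terminal costs agree. If $T\in I$, then $\widetilde X_T=O_T$, and the terminal cost of $\widetilde X$ exceeds that of $X$ by at most $C$.

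Since $X$ is $1$-optimal,
\[
c_L\Sigma\le2(C_2+C_L)\,\Sigma/K+C(K+|m|_2^2).
\]
Choosing $K:=\max\{1,4(C_2+C_L)/c_L\}$ gives $\Sigma\le C(1+|m|_2^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $X$ be $\eta$-optimal for $U(t,m)$. We may assume that there is an $\mathcal F_0$-measurable $X_0'$ with law $m'$ and $\|X_0'-X_0\|_2=\dd_2(m,m')$. The process $X_s+(1-s)_+(X_0'-X_0)$ starts from $m'$ and agrees with $X$ after time $1$. Before time $1$, its position and its control differ from those of $X$ by at most $\dd_2(m,m')$ in $L^2$. By (A1)(1), (A2) and Lemma~\ref{lem:conf}, its cost exceeds that of $X$ by at most $C(1+|m|_2+|m'|_2)\,\dd_2(m,m')$. We let $\eta\to0$ and exchange $m$ and $m'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $K\ge1$, $J:=\{s\in I:\|a_s\|_2>K\}$ and $D:=\int_J\|a_s\|_2\,ds$. By Lemma~\ref{lem:conf}, $D\le C_R$. Replace the control by $0$ on $J$. The trajectory moves by at most $D$ in $L^2$. We apply \eqref{DPP} to both processes at the right end point of $I$, and use (A1)(1), (A1)(3) and Lemmas~\ref{lem:conf} and~\ref{lem:lip}. This gives
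\[
c_L\int_J\|a_s\|_2^2\,ds\le\eta+C_R(D+|J|)\le\eta+\frac{2C_R}{K}\int_J\|a_s\|_2^2\,ds,
\]
with $C_R$ independent of $K$. We take $K_R:=\max\{1,4C_R/c_L\}$.
\end{proof}

\end{document}
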